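\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pb}{\textbf{Problem}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{\LARGE \bf
A short proof of almost global stability for bearing-based pose estimation in acyclic leader-follower networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof that the distributed pose observer of Boughellaba and Tayebi is almost globally asymptotically stable (AGAS). The setting is theirs: the agents rotate at fixed positions, the measurements are exact, two leaders know their poses, and each follower has at least two non-collinear bearings to its neighbors in a directed acyclic graph. The proof rests on one observation: once the trajectories of its neighbors are given, the attitude error of a follower is represented exactly by a linear differential equation in $\mathbb{R}^4$. If the neighbors' errors converge exponentially, the follower can fail to converge only from initial values in a hyperplane. Neither an analysis of the undesired equilibria nor a theorem on almost globally stable cascades is needed. The proof covers all positive gains, and so removes the distinct-eigenvalue condition of the original result.
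\end{abstract}

\section{INTRODUCTION}
In bearing-based pose estimation, each agent of a network must recover its position and orientation from the directions in which it sees other agents. These directions are measured in body frames, so a natural design estimates the attitudes first and uses them to drive a position observer. Tran, Anderson and Ahn \cite{Tran} proposed a scheme of this kind for leader-follower networks. Boughellaba and Tayebi \cite{BT} then gave a simpler one, in which each follower runs a complementary filter \cite{Mahony} on reference vectors supplied by its neighbors. Their main result \cite[Theorems 1 and 2]{BT} is that the scheme is AGAS on an acyclic network with two leaders, for gains such that a certain matrix attached to each follower has three distinct eigenvalues.

The difficulty is that the transients of the neighbors might steer a set of initial conditions of positive measure towards an undesired equilibrium of a follower. To exclude this, the proof in \cite{BT} finds the equilibria of the unforced filter, applies LaSalle's theorem, and shows that each undesired equilibrium has an unstable linearization. It then obtains almost global input-to-state stability (ISS) from the robustness theorem of Angeli and Praly \cite{AP}, and concludes with the cascade theorem of \cite{Angeli}. Almost global ISS remains in use for cascaded attitude observers; see, for instance, \cite{TBH}. An alternative is the cascade theorem of Welde, Kvalheim and Kumar \cite{WKK}, which is proved using chain recurrence and the stable manifold theorem. Both routes need isolated equilibria, and both leave the main difficulty to a general theorem of dynamical systems.

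Elementary arguments are known in two related situations. Berkane and Tayebi \cite[Theorem 1]{Berkane} solved the \emph{unforced} filter, with no distinct-eigenvalue condition, by showing that the Rodrigues vector of its error obeys a linear time-invariant equation. This settles the attitude of a follower whose only neighbors are the leaders. Bouazza, Berkane and Hamel \cite[Theorem 1]{BBH} treated a forced \emph{reduced} attitude error on the sphere $\mathbb{S}^2$ by fixing the input, showing that at most one initial value is exceptional, and applying Fubini's theorem. Their argument uses the fact that the undesired equilibrium repels in all directions, whereas on $SO(3)$ there are saddles.

In this paper, we use unnormalized quaternions to write the \emph{forced} attitude error equation as a linear system whose solutions have nonincreasing norm. This extends the linear equation of \cite{Berkane}, and shows that, for each exponentially vanishing input, the exceptional initial values lie in the kernel of a nonzero linear functional. Fubini's theorem, used as in \cite{BBH}, then yields both theorems of \cite{BT} under the same assumptions on the network and for all positive gains. The ingredients are classical. The matrix of our linear system is, up to a scaling and a shift, Davenport's matrix for Wahba's problem \cite{MM}. Gradient flows of Rayleigh quotients are known to be normalized linear flows \cite[Ch.~1]{HM}. Our limit argument is an elementary instance of asymptotic integration in the manner of Levinson \cite{Levinson}. None of these results is invoked in the proof, which needs only textbook facts about differential equations and measure.

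Section \ref{s2} collects the notation and these facts, and Section \ref{s3} recalls the network and the observer. The proof occupies Section \ref{s4}. Section \ref{s5} discusses an example with repeated eigenvalues, and Section \ref{s6} concludes.

\section{PRELIMINARIES}\label{s2}
\subsection{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb{S}^{d-1}$ for the unit sphere of $\mathbb{R}^d$, and $SO(3)$ for the rotation group, with identity $I_3$. For $u,v\in\mathbb{R}^3$, let $[u]^\times v:=u\times v$. For $b\in\mathbb{S}^2$, let $P_b:=I_3-bb^T$, so that $P_bv=b\times(v\times b)$. The matrix $P_b$ is positive semi-definite with kernel $\mathbb{R}b$. Hence a combination of such matrices with positive weights is positive definite whenever two of the vectors $b$ are non-collinear. Null sets are understood with respect to Haar measure on $SO(3)$, Lebesgue measure on $\mathbb{R}^3$, and their products.

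\subsection{Quaternions}
A quaternion $x\in\mathbb{H}\cong\mathbb{R}^4$ is written $x=\eta+\epsilon$, with scalar part $\eta=\operatorname{Re}x\in\mathbb{R}$ and vector part $\epsilon=\operatorname{Im}x\in\mathbb{R}^3$. Vectors multiply by the rule $uv=-u^Tv+u\times v$, and $\|xy\|=\|x\|\|y\|$ for all $x,y\in\mathbb{H}$. For $b\in\mathbb{S}^2$, this rule gives $b^2=-1$ and $b\epsilon b=\epsilon-2(b^T\epsilon)b$, whence
\begin{equation}\label{proj}
x+bxb=2P_b\,\epsilon .
\end{equation}
Each $x\neq0$ defines a rotation $\mathcal{R}(x)$ by
\[
\mathcal{R}(x)v=xvx^{-1},\qquad \mathcal{R}(x)^Tv=x^{-1}vx .
\]
The map $\mathcal{R}$ is smooth, sends $\mathbb{S}^3$ onto $SO(3)$, and sends every nonzero real number to $I_3$. Along a differentiable curve $x(t)\neq0$, with $\xi:=x^{-1}\dot x$, one has $\frac{d}{dt}(xvx^{-1})=x(\xi v-v\xi)x^{-1}$, that is,
\begin{equation}\label{kin}
\frac{d}{dt}\mathcal{R}(x)=\mathcal{R}(x)\left[\operatorname{Im}(2x^{-1}\dot x)\right]^\times .
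\end{equation}
Here $x$ need not have unit norm.

\subsection{Stability}
The \emph{basin} of an equilibrium is the set of initial conditions whose solutions converge to it. The equilibrium is \emph{AGAS} if it is Lyapunov stable and the complement of its basin is null. We use two standard facts; see \cite[Ch.~4]{Khalil}.

\smallskip
\noindent\textbf{(F1)} An equilibrium of a smooth autonomous system with Hurwitz Jacobian is locally exponentially stable. Consequently, its basin is open, and each solution starting in the basin converges exponentially.

\smallskip
\noindent\textbf{(F2)} If $Q$ is symmetric positive definite and $u(t)$ is continuous and tends to zero, then every solution of $\dot z=-Qz+u$ tends to zero.

\smallskip
\noindent The first is Lyapunov's indirect method. The second follows from the variation of constants formula.

\section{PROBLEM STATEMENT}\label{s3}
Agent $i\in\{1,\dots,n\}$ has a constant position $p_i\in\mathbb{R}^3$ and an attitude $R_i\in SO(3)$ satisfying $\dot R_i=R_i[\omega_i]^\times$. It receives information from a set $\mathcal{N}_i$ of neighbors. For $j\in\mathcal{N}_i$, the bearing from $i$ to $j$ and its expressions in the two body frames are
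\[
b_{ij}:=\frac{p_j-p_i}{\|p_j-p_i\|},\quad b_{ij}^i:=R_i^Tb_{ij},\quad b_{ij}^j:=R_j^Tb_{ij}.
\]
Agents $1$ and $2$ are the leaders, and $\mathcal{V}_f:=\{3,\dots,n\}$ is the set of followers. Follower $i$ measures $b_{ij}^i$, and obtains from neighbor $j$ the vector $b_{ij}^j=-b_{ji}^j$ and the pose estimate $(\hat R_j,\hat p_j)\in SO(3)\times\mathbb{R}^3$. The following conditions are contained in \cite[Assumptions 1 and 2]{BT}.

\begin{assumption}\label{a1}
Each $\omega_i$ is bounded and known to agent $i$.
\end{assumption}

\begin{assumption}\label{a2}
The positions are pairwise distinct, and $(\hat R_l,\hat p_l)=(R_l,p_l)$ for $l=1,2$. For each $i\in\mathcal{V}_f$, one has $\mathcal{N}_i\subseteq\{1,\dots,i-1\}$, and at least two of the bearings $b_{ij}$, $j\in\mathcal{N}_i$, are non-collinear.
\end{assumption}

For $i\in\mathcal{V}_f$ and gains $k_R,k_p,k_{ij}>0$, the observer of \cite{BT} is
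\begin{align}
\dot{\hat R}_i&=\hat R_i\big[\omega_i-\hat R_i^T\sigma_i\big]^\times,\label{Robs}\\
\dot{\hat p}_i&=-[\sigma_i]^\times\hat p_i-k_p\sum_{j\in\mathcal{N}_i}\hat R_iP_{b_{ij}^i}\hat R_i^T(\hat p_i-\hat p_j),\label{pobs}
\end{align}
where
\[
\sigma_i:=k_R\sum_{j\in\mathcal{N}_i}k_{ij}\big(\hat R_jb_{ij}^j\times\hat R_ib_{ij}^i\big).
\]
Its errors are $\tilde R_i:=R_i\hat R_i^T$ and $\tilde p_i:=p_i-\tilde R_i\hat p_i$. For the leaders, they equal $I_3$ and $0$ at all times.

\begin{pb}
Under Assumptions \ref{a1} and \ref{a2}, show that the equilibrium $(\tilde R_i,\tilde p_i)=(I_3,0)$, $i\in\mathcal{V}_f$, of the error dynamics of \eqref{Robs}--\eqref{pobs} is AGAS.
\end{pb}

\section{MAIN RESULTS}\label{s4}
\subsection{Distributed Attitude Estimation on $SO(3)$}
When $\tilde R_i$ is differentiated, the terms in $\omega_i$ cancel and leave $\dot{\tilde R}_i=R_i[\hat R_i^T\sigma_i]^\times\hat R_i^T=\tilde R_i[\sigma_i]^\times$. In terms of the unit vectors $c_{ij}:=\hat R_jb_{ij}^j=\tilde R_j^Tb_{ij}$, this reads
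\begin{equation}\label{Rerr}
\dot{\tilde R}_i=\tilde R_i\Big[k_R\sum_{j\in\mathcal{N}_i}k_{ij}\big(c_{ij}\times\tilde R_i^Tb_{ij}\big)\Big]^\times,\quad i\in\mathcal{V}_f .
\end{equation}
This is a smooth autonomous system on a compact manifold, so its solutions exist for all time. By Assumption \ref{a2}, the matrices
\[
Q_i:=k_R\sum_{j\in\mathcal{N}_i}k_{ij}P_{b_{ij}}
\]
are positive definite.

In the next two lemmas, we fix one follower $i$ and regard the errors $\tilde R_j(t)$, $j\in\mathcal{N}_i$, as given continuous curves on $[0,\infty)$. Consider the equation
\begin{equation}\label{lift}
\dot x=-\frac{k_R}{2}\sum_{j\in\mathcal{N}_i}k_{ij}\big(x+b_{ij}\,x\,c_{ij}(t)\big),\qquad x\in\mathbb{H}.
\end{equation}
It is linear over $\mathbb{R}$. Hence a value prescribed at any one time determines a solution on all of $[0,\infty)$, and a nonzero solution never vanishes.

\begin{lem}\label{l1}
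If $x$ is a nonzero solution of \eqref{lift}, then $\tilde R_i=\mathcal{R}(x)$ solves the $i$th equation of \eqref{Rerr}, and $\|x\|$ is nonincreasing.
\end{lem}
\begin{proof}
Multiplying \eqref{lift} on the left by $2x^{-1}$ gives
\[
2x^{-1}\dot x=-k_R\sum_{j\in\mathcal{N}_i}k_{ij}\Big(1+\big(\mathcal{R}(x)^Tb_{ij}\big)\,c_{ij}\Big).
\]
The vector part of the right-hand side is $k_R\sum_jk_{ij}\big(c_{ij}\times\mathcal{R}(x)^Tb_{ij}\big)$, so the first claim follows from \eqref{kin}. Since $\|b_{ij}xc_{ij}\|=\|x\|$, the Cauchy--Schwarz inequality gives $\langle x,x+b_{ij}xc_{ij}\rangle\geq0$. Thus $\langle x,\dot x\rangle\leq0$.
\end{proof}

\begin{lem}\label{l2}
Let Assumption \ref{a2} hold, and suppose that $\tilde R_j(t)\to I_3$ exponentially for every $j\in\mathcal{N}_i$. Then $\tilde R_i(t)\to I_3$ for almost every $\tilde R_i(0)\in SO(3)$.
\end{lem}
\begin{proof}
Let $x=\eta+\epsilon$ solve \eqref{lift}. Substituting $c_{ij}=b_{ij}-(b_{ij}-c_{ij})$ and using \eqref{proj}, we obtain
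\begin{equation}\label{split}
\dot\eta=\operatorname{Re}w,\qquad \dot\epsilon=-Q_i\epsilon+\operatorname{Im}w,
\end{equation}
where $w:=\frac{k_R}{2}\sum_jk_{ij}\,b_{ij}\,x\,(b_{ij}-c_{ij})$. Thus
\[
\|w\|\leq\delta(t)\|x\|,\qquad \delta(t):=\frac{k_R}{2}\sum_{j\in\mathcal{N}_i}k_{ij}\|b_{ij}-c_{ij}(t)\| .
\]
The function $\delta$ decays exponentially by hypothesis, and $x$ is bounded by Lemma \ref{l1}, so $w$ decays exponentially. Therefore $\eta$ has a finite limit, and $\epsilon\to0$ by (F2). In other words, every solution of \eqref{lift} converges to a real number
\[
\ell(x(0)):=\lim_{t\to\infty}x(t).
\]
The map $\ell:\mathbb{H}\to\mathbb{R}$ is linear because \eqref{lift} is linear.

To see that $\ell\neq0$, choose $T$ with $\int_T^\infty\delta\,dt<1$ and take the solution with $x(T)=1$. By Lemma \ref{l1}, it satisfies $\|x(t)\|\leq1$ for $t\geq T$. Hence \eqref{split} gives
\[
|\ell(x(0))-1|\leq\int_T^\infty\delta\,dt<1 .
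\]

It follows that $\mathbb{S}^3\cap\ker\ell$ is a two-dimensional sphere. Its image under the smooth map $\mathcal{R}$ is therefore null in the three-dimensional manifold $SO(3)$. Any $\tilde R_i(0)$ outside this image equals $\mathcal{R}(x(0))$ for some $x(0)\in\mathbb{S}^3$ with $\ell(x(0))\neq0$. By Lemma \ref{l1} and uniqueness of solutions,
\[
\tilde R_i(t)=\mathcal{R}(x(t))\to\mathcal{R}\big(\ell(x(0))\big)=I_3 ,
\]
as claimed.
\end{proof}

We now pass from one follower to the network.

\begin{thm}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $k_R,k_{ij}>0$ be arbitrary. Then the equilibrium $(I_3,\dots,I_3)$ of \eqref{Rerr} is locally exponentially stable and AGAS.
\end{thm}
\begin{proof}
For $3\leq m\leq n$, the equations of followers $3,\dots,m$ form an autonomous system, since neighbors have smaller indices. Let $\mathcal{B}_m\subseteq SO(3)^{m-2}$ be the basin of its equilibrium $(I_3,\dots,I_3)$. In the local coordinates $\tilde R_i=\exp([\theta_i]^\times)$, the Jacobian at this equilibrium is block lower triangular. Its diagonal blocks are found by setting $c_{ij}=b_{ij}$ in \eqref{Rerr}. They equal $-Q_i$, because
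\begin{align*}
b_{ij}\times\tilde R_i^Tb_{ij}&=b_{ij}\times(b_{ij}-\theta_i\times b_{ij})+O(\|\theta_i\|^2)\\
&=-P_{b_{ij}}\theta_i+O(\|\theta_i\|^2).
\end{align*}
By (F1), the equilibrium is locally exponentially stable, $\mathcal{B}_m$ is open, and solutions starting in $\mathcal{B}_m$ converge exponentially.

We show by induction that $\mathcal{B}_m$ has full measure. For $m=3$, the neighbors are the leaders, and Lemma \ref{l2} applies. For $m>3$, fix an initial condition $y\in\mathcal{B}_{m-1}$ of the preceding followers. It determines the curves $\tilde R_j(t)$, $j<m$, independently of $\tilde R_m(0)$, and these converge exponentially to $I_3$. By Lemma \ref{l2}, $(y,\tilde R_m(0))\in\mathcal{B}_m$ for almost every $\tilde R_m(0)$. The set $\mathcal{B}_{m-1}$ has full measure by the induction hypothesis, and $\mathcal{B}_m$ is measurable because it is open. By Fubini's theorem, $\mathcal{B}_m$ has full measure.
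\end{proof}

\subsection{Distributed Pose Estimation}
When $\tilde p_i=p_i-\tilde R_i\hat p_i$ is differentiated, the terms in $\sigma_i$ cancel. Since $\hat R_iP_{b_{ij}^i}\hat R_i^T=\tilde R_i^TP_{b_{ij}}\tilde R_i$, what remains is
\[
\dot{\tilde p}_i=k_p\sum_{j\in\mathcal{N}_i}P_{b_{ij}}\tilde R_i(\hat p_i-\hat p_j).
\]
Substituting $\tilde R_i\hat p_i=p_i-\tilde p_i$ and $\hat p_j=\tilde R_j^T(p_j-\tilde p_j)$, and using $P_{b_{ij}}p_i=P_{b_{ij}}p_j$, we find
\begin{equation}\label{perr}
\dot{\tilde p}_i=-L_i\tilde p_i+u_i,\qquad i\in\mathcal{V}_f,
\end{equation}
where $L_i:=k_p\sum_{j\in\mathcal{N}_i}P_{b_{ij}}$ is positive definite and
\begin{equation}\label{input}
u_i:=k_p\sum_{j\in\mathcal{N}_i}P_{b_{ij}}\big(p_j-\tilde R_i\tilde R_j^T(p_j-\tilde p_j)\big).
\end{equation}
These equations are affine in the position errors, with bounded coefficients, so their solutions exist for all time.

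\begin{thm}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $k_R,k_p,k_{ij}>0$ be arbitrary. Then the equilibrium $(\tilde R_i,\tilde p_i)=(I_3,0)$, $i\in\mathcal{V}_f$, of the system \eqref{Rerr}, \eqref{perr} is locally exponentially stable and AGAS. Its basin is $\mathcal{B}_n\times\mathbb{R}^{3(n-2)}$, where $\mathcal{B}_n$ is the basin of the equilibrium in Theorem \ref{t1}.
\end{thm}
\begin{proof}
In the coordinates $(\theta_3,\dots,\theta_n,\tilde p_3,\dots,\tilde p_n)$, the Jacobian at the equilibrium is block lower triangular, with diagonal blocks $-Q_3,\dots,-Q_n,-L_3,\dots,-L_n$. Local exponential stability follows from (F1).

Let the attitude errors start in $\mathcal{B}_n$, and let the initial position errors be arbitrary. If $\tilde p_j\to0$ for all $j<i$, then $u_i\to0$ by \eqref{input}, and so $\tilde p_i\to0$ by (F2). Since $\tilde p_1=\tilde p_2=0$, induction shows that all position errors tend to zero. Attitude errors that start outside $\mathcal{B}_n$ do not converge to $(I_3,\dots,I_3)$, by definition. The basin is therefore $\mathcal{B}_n\times\mathbb{R}^{3(n-2)}$, which has full measure by Theorem \ref{t1}.
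\end{proof}

\section{EXAMPLE}\label{s5}
The analysis in \cite{BT} requires each matrix $M_i:=\sum_{j\in\mathcal{N}_i}k_{ij}b_{ij}b_{ij}^T$ to have three distinct eigenvalues. The network simulated in \cite[Section V]{BT} shows why it is useful to drop this condition. Its eight agents occupy the vertices of a cube, each follower has at least two neighbors of smaller index, and all gains equal $1$. No three vertices of a cube are collinear, so Assumption \ref{a2} holds.

Agent $8$ is located at $[0~2~2]^T$, and its two neighbors are at $[0~0~0]^T$ and $[2~2~2]^T$. Its bearings are orthogonal, so $M_8$ has eigenvalues $1,1,0$. Let $v$ be any unit vector in the plane of these bearings. If the neighbors' estimates are exact, then at the half-turn $\tilde R_8=2vv^T-I_3$ one has
\[
\sigma_8=2\sum_{j\in\mathcal{N}_8}(b_{8j}^Tv)\,b_{8j}\times v=2(M_8v)\times v=0 .
\]
The unforced equation of this agent thus has a whole circle of undesired equilibria, and arguments that need isolated equilibria do not apply with these gains. Theorem \ref{t2} does apply. Together with (F1), it shows that the errors of this network converge exponentially from almost every initial condition.

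\section{CONCLUSIONS}\label{s6}
Under Assumptions \ref{a1} and \ref{a2}, the pose observer of \cite{BT} is AGAS and locally exponentially stable for all positive gains. The global part of the attitude analysis reduces to the linear equation \eqref{lift} and to the fact that a hyperplane has measure zero. The almost global ISS of the attitude error under persistent inputs, which is an intermediate step in \cite{BT}, is neither used nor reproved here. Acyclicity is essential to our argument, since it makes the coefficients of \eqref{lift} independent of the follower's own initial condition. Graphs with cycles would need a further idea.

\end{document}
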